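# Robustness versus Computation in $L_1$-Based Adaptive Prediction with Saturated Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_1$-based predictor of Zheng and Guo for saturated observations has vanishing averaged regret when the conditional noise distribution is known. We study how far this guarantee extends when the noise has median zero and is only known to be within $\delta$ of a standard Gaussian. The saturation is continuous, the regressors are bounded in $\ell_\infty$, and the $d$-dimensional parameter is bounded in $\ell_1$. Put $\kappa_m=m+1$ for odd $m$ and $\kappa_m=m+\frac12$ for even $m$. For small $\delta$, we give a recursive predictor that uses $O(d^m)$ operations per step and has limiting averaged regret $O(\delta^{\kappa_m})$ without any excitation. These exponents are optimal in the statistical query model: cost $O(d^m\log d)$ attains regret of order $\delta^{\kappa_m}$, while a sufficiently small constant multiple of $\delta^{\kappa_m}$ requires cost $\Omega(d^{m+1})$. Assuming the hardness of sparse parity with noise, every polynomial-time algorithm has worst-case regret at least a fixed power of $\delta$. An example shows that the original algorithm with unit weights can have regret at least $\delta/20$.

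## I. Introduction

A sensor with a limited range, or a court bound by statutory limits, reports a noisy quantity only after clipping it to an interval. The $\ell_1$-criterion suits such data because clipping preserves medians. If the noise has conditional median zero, the best predictor is the clipped regression function, whatever the shape of the noise.

Zheng and Guo [1] learn this predictor with their two-step weighted least absolute deviation (TSWLAD) algorithm. For continuous saturation, its averaged regret is $O(\sqrt{\log n/n})$ with no excitation condition. However, whenever the prediction is saturated, the update uses a correction computed from the noise distribution. That distribution is therefore assumed known, as it is in the later work [2] on quantized data. The numerical study in [1] runs the algorithm with a Gaussian model on contaminated Gaussian noise, and its conclusion suggests that better weights might improve robustness. This raises a quantitative question: if the noise model is wrong by $\delta$, what power of $\delta$ can the regret attain, and at what cost?

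Earlier work addresses related questions. Powell's estimator [3] needs no noise model, but it minimizes a nonconvex criterion and requires excitation by unsaturated regressors. For one-sided saturation, Goel et al. [4] derive hardness of reliable agnostic learning from sparse parity with noise. The closest lower bound known to us is that of Diakonikolas, Kane, Ren and Sun [5]. They prove superpolynomial statistical query (SQ) hardness under Massart noise, where up to a third of the labels at each regressor may be corrupted. Their instances do not have nearly Gaussian noise, and their bounds do not determine the accuracy available at a given polynomial cost. For unsaturated regression with arbitrarily contaminated responses, [6] proves an SQ barrier of first order in the contamination rate. That contamination can move the median. Here the median is exactly right, and the difficulty comes from saturation.

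Our results use the exponents

$$
\kappa_m=\begin{cases}m+1,& m\text{ odd},\\ m+\frac12,& m\text{ even},\end{cases}
\qquad(\kappa_1,\kappa_2,\dots)=\left(2,\tfrac52,4,\tfrac92,6,\dots\right).
$$

For a Gaussian nominal model and the normalization of Section II, the contributions are as follows.

1. For each $m$ and all small $\delta$, we construct a recursive predictor with $O(d^m)$ operations per step and limiting averaged regret at most $(C\delta)^{\kappa_m}$. The regressors may come from feedback.

2. We prove that, for large $d$, every SQ algorithm with regret at most $(c\delta)^{\kappa_m}$ has cost $\Omega(d^{m+1})$. This holds even for independent and identically distributed (iid) data, persistently exciting regressors, and symmetric conditional noise densities within a factor $1\pm\delta$ of the Gaussian density. Our predictor has an SQ version of cost $O(d^m\log d)$, so every $\kappa_m$ is exact in this model.

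3. Under the sparse parity hypothesis, we show that no algorithm with running time $O(d^b)$ guarantees regret $\delta^{Cb^2}$.

Section II states the results and Section III proves them. Section IV analyzes TSWLAD on an example, and Section V concludes. Three auxiliary proofs are in the Appendix.

## II. The main results

### A. Problem formulation

Consider the model of [1] with continuous saturation:

$$
y_{k+1}=S_k(\phi_k^{\mathrm T}\theta+\varepsilon_{k+1}),\qquad S_k(x)=\min\{u_k,\max\{l_k,x\}\},\qquad k\ge0. \tag{1}
$$

Write $z_k=\phi_k^{\mathrm T}\theta$. When the noise has conditional median zero, the best $\ell_1$-predictor is $S_k(z_k)$. The regret of a prediction $\hat y_{k+1}$ is

$$
R_k=|S_k(z_k)-\hat y_{k+1}|.
$$

Upper bounds for $R_k$ also apply to the weighted regret of [1], whose weights are at most one.

### B. Notations and assumptions

**Notations.** $\Phi$ and $\varphi$ are the standard normal distribution function and density. All signals are adapted to a filtration $\{\mathcal F_k\}$, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. We write $\mathrm I_{[\cdot]}$ for an indicator. Given an integer $m\ge1$, we denote by $q$ the largest odd integer with $q\le m$.

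**Assumption 1.** The regressor $\phi_k\in\mathbb R^d$ is $\mathcal F_k$-measurable, $\|\phi_k\|_\infty\le1$, and $\|\theta\|_1\le1$.

**Assumption 2.** The thresholds are known and $\mathcal F_k$-measurable. For a known $M\ge1$, they satisfy $|l_k|,|u_k|\le M$ and $u_k-l_k\ge1/M$.

**Assumption 3.** The conditional distribution function $F_{k+1}$ of $\varepsilon_{k+1}$ given $\mathcal F_k$ is continuous. It is unknown, except that for a known $\delta\ge0$,

$$
|F_{k+1}(t)-\Phi(t)|\le\delta|t|,\qquad t\in\mathbb R. \tag{2}
$$

**Remark 1.** Condition (2) forces the conditional median to be zero and allows the noise law to depend on the regressor. It holds for the mixture $(1-\delta)N(0,1)+\delta N(0,10)$ simulated in [1].

For the lower bounds, let $S$ denote saturation to $[0,1]$. Let $\mathcal P_{d,\delta}$ be the class of iid systems $y=S(\phi^{\mathrm T}\theta+\varepsilon)$ with $\phi\in\{\pm1\}^d$ and $\|\theta\|_1\le1$, in which the noise has an even conditional density satisfying

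$$
(1-\delta)\varphi(t)\le f(t\mid\phi)\le(1+\delta)\varphi(t),\qquad t\in\mathbb R. \tag{3}
$$

These systems satisfy Assumptions 1–3 with $M=1$.

**Definition 1** (SQ model [7]). An SQ algorithm adaptively submits at most $Q$ measurable functions $\Psi(\phi,y)\in[-1,1]$. Each is answered by a number within $\nu\in(0,1]$ of $\mathbb E\Psi$. Its *cost* is $Q/\nu^2$. It *attains regret* $\epsilon$ on a class if, for every system in the class and every valid choice of answers, it outputs with probability at least $2/3$ a function $\hat y(\cdot)$ with $\mathbb E|S(\phi^{\mathrm T}\theta)-\hat y(\phi)|\le\epsilon$.

### C. Adaptive prediction algorithm

Fix $m\ge1$ and $\tau\in(0,1]$, and put

$$
h=\varphi(M+1),\quad A=\frac{2M^2}{h^3},\quad \gamma=\frac{4\delta}{h},\quad \delta_0=\frac{h}{16A},\quad B=3A\Big(\frac2\tau\Big)^{m+1}.
$$

The algorithm forecasts the powers $z_k,\dots,z_k^m$. Let $\psi_k=(\phi_k^{\mathrm T},-\phi_k^{\mathrm T})^{\mathrm T}$. For $\alpha\in\{1,\dots,2d\}^m$, define a linear functional on polynomials in $\zeta$ of degree at most $m$ by

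$$
\mathcal L_{k,\alpha}1=1,\qquad \mathcal L_{k,\alpha}\zeta^i=\psi_k^{(\alpha_1)}\cdots\psi_k^{(\alpha_i)}.
$$

By Assumption 1, $z_k$ is a fixed convex combination of the entries of $\psi_k$. The $m$-fold product $p^*$ of these weights satisfies

$$
H(z_k)=\sum_\alpha p^*(\alpha)\,\mathcal L_{k,\alpha}H\qquad\text{whenever }\deg H\le m. \tag{4}
$$

For a trial value $s\in[-1,1]$, define

$$
r_{k+1}(t,s)=\begin{cases}\mathrm I_{[y_{k+1}>t]}-\Phi(s-t),& l_k\le t<u_k,\\ \mathrm I_{[y_{k+1}=u_k]}-\Phi(s-t),& t=u_k,\end{cases}
\qquad \lambda_k(s)=\frac{\varphi(s-u_k)}{\varphi(s-l_k)}.
$$

**Algorithm 1.** Start from the uniform distribution $p_0$ on $\{1,\dots,2d\}^m$.

**Step 1 (prediction).** Set $\mathcal L_k=\sum_\alpha p_k(\alpha)\mathcal L_{k,\alpha}$ and $N_k(s)=\mathcal L_k(\zeta-s)^q$. Choose $s_k$ and the innovation $v_{k+1}$ by the first applicable rule:

- If $N_k(1)>0$, take $s_k=1$ and $v_{k+1}=-4/h$.
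- If $N_k(-1)<0$, take $s_k=-1$ and $v_{k+1}=4/h$.
- Otherwise take the smallest zero $s_k$ of $N_k$ in $[-1,1]$, and $v_{k+1}=\frac4h\,r_{k+1}(S_k(s_k),s_k)$.

Predict $\hat y_{k+1}=S_k(s_k)$.

**Step 2 (update).** After observing $y_{k+1}$, evaluate $v_{k+1}$ and put

$$
W_k=\tau+|s_k-S_k(s_k)|,\qquad X_k(\zeta)=\frac{\zeta-s_k}{W_k},\qquad \mu_k=\mathcal L_kX_k^m,
$$

$$
v'_{k+1}=\frac{2M}{h^2}\big[r_{k+1}(u_k,s_k)-\lambda_k(s_k)\,r_{k+1}(l_k,s_k)\big].
$$

Define a polynomial by the first applicable line of

$$
H_{k+1}=\begin{cases}
v_{k+1}X_k^q,&\text{(a) $m$ odd, or } W_k\le\sqrt\gamma,\\[2pt]
W_kX_k^m,&\text{(b) }\mu_k<0,\\[2pt]
2v_{k+1}X_k^q-W_kX_k^m,&\text{(c) }\mu_k>2\gamma^m,\\[2pt]
\dfrac{2}{W_k}v'_{k+1}X_k^m+\dfrac{2A\gamma}{W_k^2}v_{k+1}X_k^q,&\text{(d) otherwise.}
\end{cases} \tag{5}
$$

With $G_k(\alpha)=\mathcal L_{k,\alpha}H_{k+1}$, set

$$
p_{k+1}(\alpha)\propto\exp\Big\{\frac1B\sqrt{\frac{2m\log(2d)}{k+2}}\ \sum_{i=0}^kG_i(\alpha)\Big\}. \tag{6}
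$$

Each step takes $O(m(2d)^m)$ operations and one univariate root computation.

**Remark 2.** For $m=1$, this is an exponentiated-gradient update with essentially the innovation of [1]. Each observation is weighted by $1/W_k$, the regularized inverse distance from $s_k$ to the observable range. Inverse-margin weights have been used for Massart halfspaces [8], [9], and choosing a forecast as a zero follows defensive forecasting [10]. The innovation $v'_{k+1}$ is used only for even $m$. Its mean measures $(z_k-s_k)^2$, through the curvature of the Gaussian family.

### D. The main theorems

We first state the upper bound.

**Theorem 1.** *Let Assumptions 1–3 hold with $\delta\le\delta_0$. There is a constant $C$, depending only on $M$, such that for every $n\ge1$ and $\beta\in(0,1)$, Algorithm 1 satisfies*

$$
\frac1n\sum_{k=0}^{n-1}R_k\le\tau+(C\delta)^{\kappa_m}+\Big(\frac C\tau\Big)^{m+1}\sqrt{\frac{\log(2d/\beta)}{n}} \tag{7}
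$$

*with probability at least $1-\beta$. If $\delta>0$ and $\tau=\delta^{\kappa_m}$, then*

$$
\limsup_{n\to\infty}\frac1n\sum_{k=0}^{n-1}R_k\le(C\delta)^{\kappa_m},\quad\text{a.s.}
$$

The next theorem shows that these exponents cannot be improved in the SQ model.

**Theorem 2.** *There are absolute constants $C,c>0$ such that the following hold for every $m\ge1$, with saturation to $[0,1]$.*

*(i) If $0<\delta\le\delta_0$, an SQ algorithm of cost at most $\delta^{-Cm^2}d^m\log(2d)$ attains regret $(C\delta)^{\kappa_m}$ on all iid systems satisfying Assumptions 1 and 3.*

*(ii) If $0<\delta\le1$ and $d\ge Cm^2\delta^{-6}$, every SQ algorithm attaining regret $(c\delta)^{\kappa_m}$ on $\mathcal P_{d,\delta}$ has cost at least*

$$
\Big(\frac{c\,\delta^4d}{m^2}\Big)^{m+1}. \tag{8}
$$

*This remains true on the subclass with $\mathbb E\phi\phi^{\mathrm T}\ge I/70$.*

**Remark 3.** Fix $0<\delta\le\delta_0$ and a budget $d^b$ with $m<b<m+1$. For all large $d$, the best regret attainable by SQ algorithms lies between $(c\delta)^{\kappa_m}$ and $(C\delta)^{\kappa_m}$. Successive factors of $d$ in the budget therefore improve the regret alternately by $\delta^{1/2}$ and $\delta^{3/2}$.

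**Corollary 1.** *For every sufficiently small fixed $\delta>0$, the least SQ cost of attaining regret $1/d$ on $\mathcal P_{d,\delta}$ is $d^{\Theta(\log d/\log(1/\delta))}$ as $d\to\infty$. For $\delta=0$ it is polynomial in $d$.*

To treat algorithms with unrestricted access to the samples, we use a standard conjecture. We count a draw from a fixed one-dimensional distribution as one operation.

**Sparse parity hypothesis.** There is $c_0>0$ such that, for every sufficiently large fixed $\ell$, no randomized algorithm solves the following problem in time $O(N^{c_0\ell})$ with error probability at most $1/3$. It receives iid pairs $(x,w)$, with $x$ uniform on $\{\pm1\}^N$ and $w\in\{\pm1\}$. It must decide whether $\mathbb E[w\mid x]=0$, or $\mathbb E[w\mid x]=\frac12\prod_{i\in J}x_i$ for some set $J$ of size $\ell$.

The fastest algorithms known to us, such as that of [11], have exponent linear in $\ell$.

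**Theorem 3.** *Under the sparse parity hypothesis, there is a constant $C$ with the following property. For any $b\ge1$ and $\delta\in(0,\frac12]$, there is no randomized online algorithm that, for every $d$, makes $n=n(d)\ge1$ predictions in total time $O(d^b)$ and satisfies*

$$
\mathbb E\,\frac1n\sum_{k=0}^{n-1}R_k\le\delta^{Cb^2}\qquad\text{on all of }\mathcal P_{d,\delta}.
$$

**Remark 4.** Theorem 3 covers TSWLAD over polynomial horizons with any efficiently computable weights. Both lower bounds concern the work needed as $d$ grows. They do not assert a positive limiting regret for fixed $d$ and unlimited time.

## III. Proofs of the main theorems

We use three published results.

**Lemma 1** ([12, Theorem 2.3], rescaled). *For any numbers $G_k(\alpha)\in[-B,B]$ and any probability vector $p^*$, the weights (6) satisfy*

$$
\sum_{k=0}^{n-1}\sum_\alpha\big(p^*(\alpha)-p_k(\alpha)\big)G_k(\alpha)\le4B\sqrt{nm\log(2d)}.
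$$

**Lemma 2** ([13, Theorem 9.22]). *A polynomial $p$ of degree at most $m$ on $\{\pm1\}^K$ satisfies $\|p\|_2\le e^m\|p\|_1$ under the uniform measure.*

**Lemma 3** ([14]). *Let $2\le L\le\ell/2$. A symmetric function $\{\pm1\}^\ell\to\{0,1\}$ that vanishes whenever at least $L$ coordinates equal $-1$ is uniformly within $2^{-L}$ of a polynomial of degree $O(\sqrt{\ell L})$.*

### A. The upper bounds

In this subsection we drop time indices where convenient and write $x=X_k(z_k)$, so that $z-s=Wx$. Note that $\tau\le W\le M+2\le A$. The condition $\delta\le\delta_0$ means $\gamma\le1/(4A)$.

**Lemma 4.** *Under the conditions of Theorem 1, $|v|\le A$, $|v'|\le2A$, and*

$$
(x^q-\mathcal LX^q)\,\mathbb E_kv\ge W(x^{q+1}-\gamma^{q+1}), \tag{9}
$$

$$
W^2x^2-A\gamma\le\mathbb E_kv'\le A(W^2x^2+\gamma). \tag{10}
$$

The proof is in the Appendix. The absolute values of the coefficients of $X^i$ sum to at most $(2/\tau)^i$. By (5) and Lemma 4, those of $H$ sum to at most $B$. Hence $|G_k(\alpha)|\le B$.

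**Lemma 5.** *Under the conditions of Theorem 1, and for any $\mathcal F_k$-measurable probability vector $p_k$,*

$$
R_k\le\tau+10A^2\gamma^{\kappa_m}+\mathbb E_kT_k,\qquad T_k:=H_{k+1}(z_k)-\mathcal L_kH_{k+1}. \tag{11}
$$

***Proof of Lemma 5:*** The shape of $S_k$ gives $R_k\le(|z-s|-|s-S_k(s)|)_+$. This is at most $\tau$ if $|x|\le1$, and it is always at most $W|x|$. Thus $R_k\le\tau+W|x|^i$ for every $i\ge1$. It suffices to show that $\mathbb E_kT_k\ge W|x|^i-10A^2\gamma^{\kappa_m}$ for some $i\ge1$. The choice of case in (5) is $\mathcal F_k$-measurable.

In case (a), (9) gives $\mathbb E_kT_k\ge Wx^{q+1}-W\gamma^{q+1}$. The subtracted term is at most $A\gamma^{m+1}$ for odd $m$ and at most $\gamma^{m+1/2}$ for even $m$.

In the other cases $m=q+1$ is even. In case (b), $T_k=W(x^m-\mu)\ge Wx^m$. In case (c), (9) gives

$$
\mathbb E_kT_k\ge2W(x^m-\gamma^m)-W(x^m-\mu)\ge Wx^m.
$$

In case (d), we have $0\le\mu\le2\gamma^m$ and $W>\sqrt\gamma$. By (9) and (10),

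$$
\begin{aligned}
\tfrac12\mathbb E_kT_k&\ge\frac{x^m(W^2x^2-A\gamma)-2A\gamma^m(W^2x^2+\gamma)}{W}+\frac{A\gamma}{W}(x^m-\gamma^m)\\
&=W\big(x^{m+2}-2A\gamma^mx^2\big)-\frac{3A\gamma^{m+1}}{W}.
\end{aligned}
$$

We also have $2A\gamma^mx^2\le\frac12x^{m+2}+2A\gamma^{m+1}$. This is clear if $x^2\le\gamma$, and otherwise it follows from $x^m\ge\gamma^{m/2}\ge\gamma^{m-1}\ge4A\gamma^m$. Therefore

$$
\mathbb E_kT_k\ge Wx^{m+2}-4A^2\gamma^{m+1}-6A\gamma^{m+1/2}\ge Wx^{m+2}-10A^2\gamma^{m+1/2}.\qquad\blacksquare
$$

***Proof of Theorem 1:*** By (4), $T_k=\sum_\alpha(p^*(\alpha)-p_k(\alpha))G_k(\alpha)$. Lemma 1 thus bounds $\sum_{k<n}T_k$ by $4B\sqrt{nm\log(2d)}$ on every path. Since $|T_k|\le2B$, the Azuma–Hoeffding inequality gives

$$
\sum_{k<n}(\mathbb E_kT_k-T_k)\le B\sqrt{8n\log(1/\beta)}
$$

with probability at least $1-\beta$. Summing (11) proves (7). The almost sure statement follows, after enlarging $C$, by taking $\beta=(n+1)^{-2}$ and applying the Borel–Cantelli lemma. $\blacksquare$

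***Proof of Theorem 2(i):*** Given $p_k$, Algorithm 1 defines a predictor as a function of $\phi$, and defines each $G_k(\alpha)$ as a function of $(\phi,y)$. Query every $G_k(\alpha)/B$ with tolerance $\nu=\tau/B$. Truncate the answers to $[-1,1]$, multiply by $B$, and use the results $\tilde G_k(\alpha)$ in (6).

By Lemma 5 and (4), the $k$th predictor has expected regret at most

$$
3\tau+10A^2\gamma^{\kappa_m}+\sum_\alpha\big(p^*(\alpha)-p_k(\alpha)\big)\tilde G_k(\alpha).
$$

Run $n=\lceil16B^2m\log(2d)/\tau^2\rceil$ rounds and output the average of the predictors. By Lemma 1 and convexity,

$$
\text{regret}\le4\tau+10A^2\gamma^{\kappa_m},\qquad \text{cost}\le17m(B/\tau)^4(2d)^m\log(2d). \tag{12}
$$

Now take $\tau=\delta^{\kappa_m}$. $\blacksquare$

### B. The lower bounds

Let $\pi_z$ be the density of $S(z+N(0,1))$ with respect to Lebesgue measure on $(0,1)$ plus unit masses at $0$ and $1$:

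$$
\pi_z(0)=\Phi(-z),\qquad \pi_z(y)=\varphi(y-z)\quad(0<y<1),\qquad \pi_z(1)=\Phi(z-1).
$$

For $0<a\le\frac14$ and $g\in\mathbb R$, put $\pi^g=\pi_{-a}+g(\pi_a-\pi_{-a})$. The next lemma shows that a small change of the noise lets the observation law $\pi^g$ arise from a regression value other than $a(2g-1)$.

**Lemma 6.** *Let $0<\delta\le1$. Suppose that either $t=g=1$, or*

$$
-1\le t\le\tfrac14\quad\text{and}\quad|g-t|+5a^2|t|\le\delta/50. \tag{13}
$$

*Then there is an even noise density satisfying (3) for which $S(a(2t-1)+\varepsilon)$ has density $\pi^g$.*

We use this freedom to hide a rare unsaturated regressor from all moments of degree at most $m$. For $x\in\{\pm1\}^K$, let $\bar x$ be the average of its coordinates, and let $\mathbf 1=(1,\dots,1)$.

**Lemma 7.** *Let $0<\eta<1$, $K=\lceil10m/\eta^2\rceil$, $\rho=e^{-9m}\eta^{q+1}$, and $\sigma=m-q\in\{0,1\}$. There are a probability measure $P_*$ and a function $g$ on $\{\pm1\}^K$ such that:*

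1. *$P_*$ puts mass $\rho$ on $\mathbf 1$, mass $\sigma\rho$ on $-\mathbf 1$, and its remaining mass on $\mathcal A=\{|\bar x|\le\eta\}$.*
2. *$g(\pm\mathbf 1)=\pm1$, and $|g|\le\eta$ elsewhere.*
3. *For every polynomial $p$ of degree at most $m$, $\int p\,dP_*$ equals the uniform mean of $p$, and $\int gp\,dP_*=0$.*

Lemmas 6 and 7 are proved in the Appendix. Moment matching by duality is standard [15, Chapter 8]. Hiding a distribution on unknown coordinates and lifting by monomials both appear in [5], and the Fourier method for SQ bounds goes back to [16].

***Proof of Theorem 2(ii):*** *Construction.* Apply Lemma 7 with $\eta=\delta/150$, and set

$$
a=\tfrac14\quad(m\text{ odd}),\qquad a=\sqrt\delta/16\quad(m\text{ even}).
$$

In both cases, for an absolute constant $c_1\in(0,1)$,

$$
\rho a/4\ge(c_1\delta)^{\kappa_m}\ge(c_1\delta)^{m+1}. \tag{14}
$$

Let $\phi=(1,x^{\mathrm T})^{\mathrm T}$ with $x\in\{\pm1\}^{d-1}$. In the reference system $P_0$, $x$ is uniform, $\phi^{\mathrm T}\theta=-a$, and the noise is Gaussian.

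Choose $K$ disjoint blocks of $D=\lfloor(d-1)/K\rfloor$ coordinates. If $C$ is large, the assumption on $d$ gives $D\ge d/(2K)\ge K$. For each choice $J$ of one coordinate per block, define $P_J$ as follows. Draw $x_J$ from $P_*$, draw the other coordinates independently and uniformly, and let

$$
\phi^{\mathrm T}\theta=a(2\bar x_J-1),\qquad y\mid x\sim\pi^{g(x_J)}.
$$

Here $\|\theta\|_1=3a<1$. Lemma 6 applies with $t=\bar x_J$ at every point of the support:

- On $\mathcal A$, the second expression in (13) is at most $3\eta=\delta/50$.
- At $\mathbf 1$, we have $t=g=1$.
- The point $-\mathbf 1$ occurs only for even $m$. There $t=g=-1$ and $5a^2\le\delta/50$.

Hence $P_J\in\mathcal P_{d,\delta}$. The last restriction on $a$ is the source of the half-integer exponents. The best predictor is zero under $P_0$. Under $P_J$ it is $a\,\mathrm I_{[x_J=\mathbf 1]}$, with mean $\rho a$.

The proof of Lemma 7 also shows that $\int p^2dP_*\ge\|p\|_2^2/70$ for affine $p$. The coordinates outside $J$ are independent with mean zero, so all these systems satisfy $\mathbb E\phi\phi^{\mathrm T}\ge I/70$.

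*Effect of one query.* For $|\Psi|\le1$, let $\Delta_J(\Psi)=\int\Psi\,dP_J-\int\Psi\,dP_0$. Let $\Psi_0(x)$ and $\Psi_1(x)$ be the integrals of $\Psi$ in $y$ against $\pi_{-a}$ and $\pi_a-\pi_{-a}$, so that $|\Psi_0|\le1$ and $|\Psi_1|\le2$. For a set $T$ of blocks, let $J_T$ be the coordinates of $J$ in those blocks.

Expand the densities of $P_*$ and $gP_*$, relative to the uniform measure, in Fourier characters. Their coefficients have absolute value at most one. Part 3 of Lemma 7 then gives

$$
|\Delta_J(\Psi)|\le\sum_{|T|>m}\big(|\hat\Psi_0(J_T)|+|\hat\Psi_1(J_T)|\big).
$$

Now choose $J$ uniformly. Let $w_i(T)$ be the sum of the squared Fourier coefficients of $\Psi_i$ over the $D^{|T|}$ possible sets $J_T$. Then $\mathbb E\hat\Psi_i(J_T)^2=D^{-|T|}w_i(T)$, and Parseval's identity gives $\sum_Tw_i(T)\le\|\Psi_i\|_2^2$. By the Minkowski and Cauchy–Schwarz inequalities,

$$
\mathbb E\,\Delta_J(\Psi)^2\le9\sum_{i>m}\binom KiD^{-i}\le9\Big(\frac KD\Big)^{m+1}\le\Big(\frac{C_1m^2}{\delta^4d}\Big)^{m+1}=:\omega, \tag{15}
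$$

where $C_1$ is absolute.

*Conclusion.* Suppose an algorithm attains regret $\rho a/4$ on all these systems. Clipping its output to $[0,1]$ does not increase its regret. Under $P_0$, answer exactly. Under $P_J$, give the $P_0$-answer whenever it is valid, and otherwise answer exactly. Use the same random seed in both runs.

With probability at least $1/3$, both runs succeed. In that event, either some query in the $P_0$-run has $|\Delta_J(\Psi)|>\nu$, or both runs return the same $\hat y$. In the second case, $\hat y$ has mean at most $\rho a/4$ under $P_0$ and at least $3\rho a/4$ under $P_J$, so $\Delta_J(\hat y)\ge\rho a/2$.

The $P_0$-run is independent of $J$. Chebyshev's inequality, (15) and a union bound therefore give

$$
\frac13\le\omega\Big(\frac Q{\nu^2}+\frac4{(\rho a)^2}\Big).
$$

By (14), $4\omega/(\rho a)^2\le1/6$ when $d\ge Cm^2\delta^{-6}$ with $C$ large. Thus $Q/\nu^2\ge1/(6\omega)$, which proves (8). $\blacksquare$

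***Proof of Corollary 1:*** Take $\delta\le\min\{\delta_0,c,C^{-2}\}$ and put $\Lambda=\log d/\log(1/\delta)$. For $m=\lceil2\Lambda\rceil$, we have $(C\delta)^{\kappa_m}\le\delta^{m/2}\le1/d$, and Theorem 2(i) gives cost $d^{O(\Lambda)}$. For $m+1=\lfloor\Lambda/2\rfloor$, we have $(c\delta)^{\kappa_m}\ge\delta^{2(m+1)}\ge1/d$, and (8) is at least $d^{(m+1)/2}$ for large $d$. For $\delta=0$, use (12) with $m=1$ and $\tau=1/(4d)$. $\blacksquare$

***Proof of Theorem 3:*** Suppose such an algorithm exists. For a large constant $C_2$, set

$$
L=\lceil\log_2(1000/\delta)\rceil,\qquad \ell=\lceil C_2b^2\rceil L,\qquad a=2^{-\ell}.
$$

Transform each parity sample $(x,w)$ as follows. If $x_i=-1$, set $x_i'=-1$. If $x_i=1$, let $x_i'$ be an independent uniform sign. Then draw $y$ from $\pi^{2w}$, which is a probability density because $\pi_{-a}\ge1/50$ and $|\pi_a-\pi_{-a}|\le a$.

The coordinates of $x'$ are independent, and

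$$
\mathbb P(x_i'=1)=\tfrac14,\qquad\mathbb E[x_i\mid x_i'=1]=1,\qquad\mathbb E[x_i\mid x_i'=-1]=-\tfrac13.
$$

If $\mathbb E[w\mid x]=0$, then $y\mid x'\sim\pi_{-a}$. In the parity case, $y\mid x'\sim\pi^g$ with $g=(-1/3)^j$, where $j$ counts the negative coordinates of $x'_J$.

By Lemma 3, each indicator $\mathrm I_{[j=i]}$ with $0\le i<L$ is within $2^{-L}$ of a polynomial in $x'_J$ of degree at most $r=O(\sqrt{\ell L})$. Sum these polynomials with coefficients $(-1/3)^i$, and add a constant to make the value at $j=0$ equal to one. The resulting polynomial $t$ satisfies

$$
|t-g|\le2\big(\tfrac32\,2^{-L}+3^{-L}\big)\le\delta/200.
$$

For $j\ge1$ we have $g\in[-\frac13,\frac19]$, so (13) holds. For $j=0$ we have $t=g=1$.

Let $\phi$ list all multilinear monomials in $x'$ of degree at most $r$. This vector does not depend on $J$, and its dimension is $d=O(N^r)$. Write $a(2t-1)=\phi^{\mathrm T}\theta$. Since $|2t-1|\le2$ and $t$ depends on $\ell$ coordinates, Parseval's identity gives $\|\theta\|_1\le2a\,2^{\ell/2}\le1$. By Lemma 6, the transformed data come from $\mathcal P_{d,\delta}$ in both cases.

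The best predictor has mean zero in the first case and mean $a4^{-\ell}=8^{-\ell}$ in the second. For $C$ large, $\delta^{Cb^2}\le8^{-\ell}/3$. The average of the algorithm's predictions, clipped to $[0,1]$, then has expectation at most $8^{-\ell}/3$ in the first case and at least $2\cdot8^{-\ell}/3$ in the second.

A number of repetitions independent of $N$ distinguishes the two cases. The total time is $O(d^{b+1})=O(N^{2br})$. Since $2br/\ell=O(C_2^{-1/2})$, a sufficiently large $C_2$ contradicts the hypothesis. $\blacksquare$

## IV. An example for the TSWLAD algorithm

We analyze TSWLAD with the noise mixture and the unit weights used in the numerical study of [1].

**Proposition 1.** *Let $d=1$, $\theta=1/2$, and $[l_k,u_k]=[0,1]$. Let the regressors be iid uniform signs. Let the noise be iid and independent of them, with law $(1-\delta)N(0,1)+\delta N(0,10)$, where $0<\delta\le1/2$. Run TSWLAD with the model $\Phi$, the parameter set $[1/4,3/4]$, and its tuning sequences $b_k,\bar\mu_k,\mu_k$ equal to one. Then*

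$$
\lim_{n\to\infty}\frac1n\sum_{k=0}^{n-1}R_k\ge\frac\delta{20},\quad\text{a.s.}
$$

***Proof:*** In the notation of [1], the second step of TSWLAD becomes

$$
\theta_{k+1}=\Pi(\theta_k+P_{k+1}\phi_kv_{k+1}),\qquad P_{k+1}^{-1}=P_k^{-1}+\beta_k,
$$

where $\Pi$ projects onto $[1/4,3/4]$. The innovation is $\operatorname{sgn}(y_{k+1}-\theta_k)$ if $\phi_k=1$, and $\mathrm I_{[y_{k+1}>0]}-1+\Phi(\theta_k)$ if $\phi_k=-1$. The gain $\beta_k$ is a difference quotient or derivative of $\Phi$ or $2\Phi$ on a bounded interval, so it lies between positive constants. Hence $P_k\asymp1/k$ and $P_{k+1}-P_k=O(k^{-2})$.

Let $F$ be the true noise distribution function, and let $\mathcal G_k$ be the history before $\phi_k$ is drawn. Then $\mathbb E[\phi_kv_{k+1}\mid\mathcal G_k]=\Gamma(\theta_k)/2$, where

$$
\Gamma(\vartheta)=1-2F(\vartheta-\tfrac12)+F(\tfrac12)-\Phi(\vartheta).
$$

On $[1/4,3/4]$ we have $-1.2\le\Gamma'\le-\varphi(3/4)$. Moreover,

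$$
\Gamma(\tfrac14)\ge F(\tfrac12)-\Phi(\tfrac14)>0,\qquad\Gamma(\tfrac12)=-\delta\big[\Phi(\tfrac12)-\Phi(\tfrac1{2\sqrt{10}})\big]\le-0.128\,\delta.
$$

Thus $\Gamma$ has a unique zero $\vartheta^*$ in this interval, and $\vartheta^*\le1/2-\delta/10$. For some $c'>0$,

$$
\mathbb E[(\theta_{k+1}-\vartheta^*)^2\mid\mathcal G_k]\le(1-c'/k)(\theta_k-\vartheta^*)^2+O(k^{-2}).
$$

The Robbins–Siegmund theorem gives $\theta_k\to\vartheta^*$ almost surely. Since $R_k=|\theta_k-\frac12|\,\mathrm I_{[\phi_k=1]}$, the averaged regret tends to $|\vartheta^*-\frac12|/2\ge\delta/20$. $\blacksquare$

On the same system, Algorithm 1 with $m=1$ has limiting averaged regret $O(\delta^2)$ as $\delta\to0$.

## V. Conclusion

When a Gaussian noise model is wrong by a small $\delta$ but the median is right, saturated outputs can be predicted with limiting regret $O(\delta^{\kappa_m})$ using $O(d^m)$ operations per step and no excitation. The exponents $2,\frac52,4,\frac92,\dots$ are exact in the SQ model. For unrestricted algorithms our lower bound is conditional, and it leaves a gap between the exponents $\Omega(b)$ and $O(b^2)$ at time $d^b$. The hard instances use noise that depends on the regressor, so they do not settle the case of a single unknown noise law independent of the regressors.

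## Appendix

***Proof of Lemma 4:*** For $t\in[l,u]$, Assumption 3 gives

$$
\big|\mathbb E_kr(t,s)-[\Phi(z-t)-\Phi(s-t)]\big|\le\delta|z-t|. \tag{16}
$$

All arguments of $\Phi$ and $\varphi$ below lie in $[-M-1,M+1]$, where $h\le\varphi\le1$. Hence $h\le\lambda\le1/h$ on $[-1,1]$. Since $|r|\le1$, we obtain $|v|\le4/h\le A$ and $|v'|\le4M/h^3\le2A$.

Under the third rule of Step 1, $\mathcal LX^q=0$ and $|z-S_k(s)|\le W|x|+W$. As $q$ is odd and $\delta\le h/2$, (16) yields

$$
x^q\,\mathbb E_kv\ge\frac4h|x|^q\big[(h-\delta)W|x|-\delta W\big]\ge W(2x^{q+1}-\gamma|x|^q).
$$

Now (9) follows from $\gamma|x|^q\le x^{q+1}+\gamma^{q+1}$. Under either of the first two rules, $vx^q\ge0$ and $v\,\mathcal LX^q<0$. The left side of (9) is then at least $(4/h)|x|^q\ge Wx^{q+1}$, because $W|x|\le2$.

For (10), apply (16) at $t=u$ and $t=l$. Up to an error of at most $\delta(M+1)(1+1/h)\le M\gamma$, the conditional mean of $r(u,s)-\lambda(s)r(l,s)$ is

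$$
\int_s^z\big(\lambda(t)-\lambda(s)\big)\varphi(t-l)\,dt.
$$

Since $\lambda'=(u-l)\lambda\in[h/M,\,2M/h]$, this integral lies between $\frac{h^2}{2M}(z-s)^2$ and $\frac Mh(z-s)^2$. Multiplying by $2M/h^2$ proves (10). $\blacksquare$

***Proof of Lemma 6:*** If $t=g=1$, use Gaussian noise. Otherwise put $z=a(2t-1)\in[-3a,-a/2]$. The first two derivatives of $\pi_z(y)$ in $z$ are bounded in absolute value by $0.4$. At $y=0$ the second derivative is $z\varphi(z)$, which is bounded by $1.2a$ on $[-3a,a]$.

The function $\pi^t$ is the affine interpolant of $\pi_{-a}$ and $\pi_a$, evaluated at $z$, and $|z^2-a^2|\le8a^2|t|$. The interpolation remainder and (13) give

$$
|\pi^g(y)-\pi_z(y)|\le0.8a|g-t|+1.6a^2|t|\le\delta/50\qquad(0<y\le1),
$$

$$
|\pi^g(0)-\pi_z(0)|\le0.8a|g-t|+4.8a^3|t|\le a\delta/50.
$$

Define an even function $f$ by

$$
\frac{f(x)}{\varphi(x)}=\begin{cases}\dfrac{\pi^g(0)-1/2}{\pi_z(0)-1/2},&0\le x\le|z|,\\[10pt] \dfrac{\pi^g(S(z+x))}{\pi_z(S(z+x))},&x>|z|.\end{cases}
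$$

We have $\pi_z\ge\Phi(-2)>1/50$ and $\pi_z(0)-1/2\ge\varphi(1)a/2>a/50$. Therefore $|f/\varphi-1|\le\delta$.

The integral of $f$ over $[0,|z|]$ is $\pi^g(0)-1/2$, and its integral over $(|z|,\infty)$ is $1-\pi^g(0)$. Thus $f$ is a probability density. Under this density, $S(z+\varepsilon)$ has mass $\pi^g(0)$ at zero and density $\pi^g$ on $(0,1]$. $\blacksquare$

***Proof of Lemma 7:*** Expectations and norms refer to the uniform measure, and $p$ ranges over polynomials of degree at most $m$. Put $\|p\|_{\mathcal A}=\mathbb E|p|\mathrm I_{\mathcal A}$. Hoeffding's inequality gives $\mathbb P(\mathcal A^c)\le2e^{-5m}$. By the Cauchy–Schwarz inequality and Lemma 2,

$$
\mathbb E|p|\mathrm I_{\mathcal A^c}\le\sqrt2\,e^{-3m/2}\|p\|_1\le\tfrac13\|p\|_1.
$$

Consequently,

$$
\|p\|_1\le\tfrac32\|p\|_{\mathcal A},\qquad|\mathbb Ep\,\mathrm I_{\mathcal A^c}|\le\tfrac12\|p\|_{\mathcal A},\qquad\|p\|_2\le\tfrac32e^m\|p\|_{\mathcal A}. \tag{17}
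$$

Since $K\le11m/\eta^2$, there are at most $\sum_{j\le i}K^j/j!\le e^{11m}\eta^{-2i}$ characters of degree at most $i$. Only characters of degree at most $q$ contribute to $p(\mathbf 1)-\sigma p(-\mathbf 1)$. The Cauchy–Schwarz inequality and (17) give

$$
|p(\mathbf 1)+\sigma p(-\mathbf 1)|\le3e^{6.5m}\eta^{-m}\|p\|_{\mathcal A},\qquad|p(\mathbf 1)-\sigma p(-\mathbf 1)|\le3e^{6.5m}\eta^{-q}\|p\|_{\mathcal A}.
$$

Note that $3e^{-2.5m}<1/4$ and $q+1\ge m$. The Hahn–Banach theorem in $L^1(\mathcal A)$ now provides functions $\xi_0,\xi_1,\xi_2$, supported on $\mathcal A$, such that for all $p$,

$$
\begin{aligned}
\mathbb E\xi_0p&=\mathbb Ep\,\mathrm I_{\mathcal A^c},&|\xi_0|&\le1/2,\\
\mathbb E\xi_1p&=\rho\,[p(\mathbf 1)+\sigma p(-\mathbf 1)],&|\xi_1|&\le1/4,\\
\mathbb E\xi_2p&=\rho\,[p(\mathbf 1)-\sigma p(-\mathbf 1)],&|\xi_2|&\le\eta/4.
\end{aligned}
$$

Let $P_*$ have density $1+\xi_0-\xi_1\ge1/4$ on $\mathcal A$, the stated masses at $\pm\mathbf 1$, and no other mass. The first two identities give $\int p\,dP_*=\mathbb Ep$. In particular, $P_*$ has total mass one.

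Set $g=-\xi_2/(1+\xi_0-\xi_1)$ on $\mathcal A$, $g(\pm\mathbf 1)=\pm1$, and $g=0$ elsewhere. Then $|g|\le\eta$ on $\mathcal A$, and the third identity gives $\int gp\,dP_*=0$.

Finally, for affine $p$, (17) and Lemma 2 with degree one give

$$
\int p^2dP_*\ge\tfrac14\|p\|_{\mathcal A}^2\ge\tfrac19\|p\|_1^2\ge\frac{\|p\|_2^2}{9e^2}\ge\frac{\|p\|_2^2}{70}.\qquad\blacksquare
$$
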